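# Minimax Horizon-Free Regret for Stochastic Shortest Path in Õ(S) Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Stochastic Shortest Path (SSP) problem can be learned at the minimax rate with about as much memory as it takes to write down a policy. Our algorithm stores $\tilde O(S)$ numbers. Its regret is $\tilde O(B_\star\sqrt{SAK})$ plus a term that depends on $K$ and on the minimum cost only through their logarithms, so zero-cost state-action pairs are allowed. Earlier algorithms with this rate store a Q-table when costs are positive, and a full transition model when they are not. The main tools are a tree geometry in which the Bellman linear program is well conditioned for every horizon, and random audits of actions that are forgotten almost immediately.

## 1 Introduction

In an SSP problem, an agent moves through an unknown environment with $S$ states and $A$ actions, paying costs until it arrives at a goal. The task is repeated for $K$ episodes. Regret is the amount by which the total cost exceeds that of the best policy. Episodes have no fixed length, and when costs are small even the best policy may take very long.

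The first regret bound is due to Tarbouriech et al. (2020). Rosenberg et al. (2020) proved the lower bound $\Omega(B_\star\sqrt{SAK})$, where $B_\star$ is the largest optimal cost-to-go. Cohen et al. (2021) and Tarbouriech et al. (2021) matched it using $\Omega(S^2A)$ space. The latter bound is *horizon-free*: it depends only logarithmically on the minimum cost $c_{\min}$. Chen et al. (2021) reduced the space to $O(SA)$, at the price of an additive term $B_\star^5S^2A/c_{\min}^4$, which gives regret $K^{4/5}$ when $c_{\min}=0$.

We determine, up to logarithmic factors, how much space the minimax rate needs.

**Theorem 1.** *Let $B\ge\max\{1,B_\star\}$ be known. There is an algorithm that stores $\tilde O(S)$ numbers and, with probability at least $1-\delta$, has regret*
$$R_K\le \tilde O\big(B\sqrt{SAK}\big)+\Big(SAB\log\tfrac{2K}{c_{\min}\delta}\Big)^{O(\log\log 4S)} .$$

The proof has three parts.

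- In Section 3, we learn a *chart*, a structure of size $O(S)$ that lets the agent travel between the relevant states at small regret.
- In Section 4, we use the chart to reach the minimax rate, assuming that the agent can quit an episode at a large cost. The additive term is then polynomial.
- In Section 5, we implement quitting in an arbitrary SSP in $\tilde O(S)$ space.

Linear space is necessary, by a standard argument. Let the first step lead to a uniformly random one of $S-2$ states. Each has two actions leading to the goal, with costs $1/2$ and $1$ in random order. By Fano's inequality, a learner that keeps at most $(S-2)/2$ bits between episodes has expected regret $\Omega(K)$.

Our additive term and logarithmic factors are much larger than those of model-based methods, and we have not optimized them. Appendix A compares the bounds.

**Techniques.** Without a Q-table, the learner cannot remember which actions are bad, so it cannot afford a number of value-iteration sweeps that grows with the horizon. We instead solve the Bellman linear program in the coordinates of a learned spanning tree. There its condition number does not involve the horizon.

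To obtain the sharp leading term, we run a cutting-plane method on randomly audited constraints. Coarse audits are frequent, precise audits are rare, and only $\tilde O(S)$ constraints are kept. Audits must be carried out along real trajectories. We schedule them using a damped form of Lewis weights (Cohen and Peng, 2015).

**Related Work.** Minimax model-free algorithms for finite horizons (Zhang et al., 2020; Li et al., 2021) keep a number for every state-action pair. So do the recent generative-model algorithms of Chen, Lu and Zhang (2026). Zhang et al. (2022) and Zhou et al. (2026) remove the horizon from finite-horizon regret bounds. Sublinear memory is known to suffice for bandits (Liau et al., 2018) and experts (Peng and Zhang, 2023). The latter work also samples candidates at several time scales.

We borrow known states from Kearns and Singh (2002), constraint sampling from Clarkson (1995), and repeatable rounding from Impagliazzo et al. (2022). A terminal action like our quit appears in Chen et al. (2023).

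## 2 Preliminaries

An instance has a state set $\mathcal S$, a goal $g\notin\mathcal S$ and an initial state $o$. We write $S=|\mathcal S|+1$. Playing the pair $e=(s_e,a)$ incurs a fresh random cost in $[c_{\min},1]$ with mean $c_e$, and leads to a state drawn from $P_e$. The learner knows $S,A,B,K,c_{\min}$ and $\delta$.

**Learning Objective.** Let $\pi^\star$ be an optimal proper policy, $V^\star$ its cost-to-go, and $B_\star=\max_sV^\star(s)$. The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(o)$.

**Bellman Inequalities.** Write $x_e(V)=c_e+P_eV-V(s_e)$. A *subsolution* is a function $U\ge0$ with $U(g)=0$ and $x_e(U)\ge0$ for all $e$. The function $V^\star$ is the largest subsolution.

**Assumption on $c_{\min}$.** We take $c_{\min}>0$. If costs can vanish, raise them to at least $1/(K\bar T)$, where $\bar T$ is any upper bound on the expected hitting times of $\pi^\star$. This adds at most $1$ to $B$ and to the regret, and $\bar T$ enters Theorem 1 only through logarithms.

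**Quitting.** In Sections 3 and 4, every state has an extra action, *quit*, that leads to $g$ at a fixed cost $\bar B\ge2B$. This does not change $V^\star$. We regard the start of an episode as a pair $e_0$ leading from $g$ to $o$.

The *loss* of a trajectory is the sum of $x_e(V^\star)\ge0$ over its pairs $e\ne e_0$. For any algorithm, with high probability the cost $C$ paid within the first $k$ episodes satisfies
$$C\le kV^\star(o)+\text{loss}+\tilde O(\sqrt{BC}+B).\tag{1}$$
This is the decomposition in the proof of Theorem 1 of Chen et al. (2021). Quits are deterministic and add no noise. Since the loss only grows, we may analyze the algorithm as if episodes never ran out.

**Other Notations.** Let $\iota$ be a large integer multiple of $\lceil\log^2(SA\bar BK/(c_{\min}\delta))\rceil$. The notation $\tilde O$ hides powers of $\iota$. Every concentration inequality is applied with failure probability $e^{-\iota}$. There are far fewer than $\delta e^{\iota}$ applications, and we assume that all of them hold.

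The symbol $\Pi$ denotes $(SA\bar B\iota)^{O(1)}$, with an absolute exponent that may change from line to line. We write $x_\pm=\max\{\pm x,0\}$. Space is counted in stored numbers. These are used only for ordinary arithmetic, and we do not track machine rounding.

## 3 Charts

Fix $\eta\in(0,1]$, $\Lambda=24S^2$ and $\Gamma\ge2\Lambda\bar B$, with $\log(\Gamma/\eta)=O(\sqrt\iota)$. In this section, $\Pi$ does not depend on $\eta$ or $\Gamma$.

A *chart* consists of:

- a set $\mathcal C\ni o$ of known states;
- a subsolution $U$ that vanishes outside $\mathcal C$;
- a spanning tree of $\mathcal C\cup\{g\}$, whose edges are ordered pairs $k=(s_k,t_k)$ with lengths $0<\Delta_k\le\Gamma$;
- a flow $y^c$, described below.

We consider only pairs at $\mathcal C\cup\{g\}$. The learner quits on entering the set $\bot$ of unknown states, so such a transition is in effect a transition to $g$. Let $d(s,t)$ be the largest edge length on the tree path from $s$ to $t$, with $d(s,s)=0$. For $t\in\bot$, put $d(s,t)=3\Gamma$.

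A function $h$ on the tree is extended to $\bot$ by the value $h(g)$. We identify $h$ with its vector of slopes $(h(t_k)-h(s_k))/\Delta_k$, and write $\|h\|$ for the largest absolute slope. Conversely, a vector of slopes denotes the function with $h(g)=0$. Define $a_e$ by $a_e^\top h=P_eh-h(s_e)$, and set
$$\gamma_e=\mathbb E_{t\sim P_e}d(s_e,t),\qquad p_e=x_e(U)+\eta c_e,\qquad \varrho_e=p_e+\gamma_e/\Lambda,$$
with $p_{e_0}=0$. Note that $\|a_e\|_1\le S\gamma_e$.

Let $v^\circ=(V^\star-U)\mathbf 1_{\mathcal C}$. The expected loss of $e\neq e_0$, including a possible forced quit, is
$$\mathrm{reg}_e=x_e(U)+\bar BP_e(\bot)+a_e^\top v^\circ\ge0.\tag{2}$$
We put $\mathrm{reg}_{e_0}=0$.

A *flow* is a nonnegative vector $y$ indexed by pairs. Write
$$\phi(y)=\sum_ey_e\phi_e,\qquad y(s,t)=\sum_{e:s_e=s}y_eP_e(t),\qquad I(y)=\Big\|\sum_ey_ea_e\Big\|_1 .$$
A flow is a *circulation* if $I(y)=0$. It has *strength* $\lambda>0$ if $y(s_k,t_k)\ge\lambda/\Delta_k$ for all $k$ and $I(y)\le\lambda/2$. A chart is *valid* if the following hold.

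- **(C1)** For each tree edge $k$, some circulation $y$ has $\varrho(y)\le1$ and $y(s_k,t_k)\ge1/\Delta_k$. These circulations are not stored.
- **(C2)** The flow $y^c$ has support $O(S)$, strength $1$, $I(y^c)\le1/4$ and $\mathrm{reg}(y^c)=O(S^5)$.

The next inequality is what removes the horizon from the analysis.

**Lemma 1.** *Let $y$ have strength $\lambda$, and let $G_s(h)=\sum_{e:s_e=s}y_ea_e^\top h$. Then $\|h\|\le\frac2\lambda\sum_sG_s(h)_-$ for every $h$.*

*Proof.* Let edge $k$ attain $\|h\|$, and put $\varphi=(h-h(s_k))_+$. Then $\|\varphi\|\le\|h\|$. Jensen's inequality gives $G_s(\varphi)\ge-G_s(h)_-$ at every $s$. At $s_k$, whatever the sign of the slope,
$$G_{s_k}(\varphi)\ge y(s_k,t_k)\,|h(t_k)-h(s_k)|-G_{s_k}(h)_- .$$
Summing over states gives $\lambda\|h\|-\sum_sG_s(h)_-\le\sum_sG_s(\varphi)\le I(y)\|h\|\le\lambda\|h\|/2$. ∎

**Lemma 2.** *Under (C1), we have $\|U\|\le2S/\eta$, $\|v^\circ\|\le2S$ and $\mathrm{reg}_e\le p_e+3S^2\gamma_e$.*

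*Proof.* The circulations in (C1) sum to a flow of strength $1$ with $\varrho\le S$. For every pair, $(a_e^\top U)_-\le p_e/\eta$, and (2) gives $(a_e^\top v^\circ)_-\le\varrho_e$. Apply Lemma 1 to both functions. The last claim then follows from (2). ∎

The *walk* of a flow $y$ is the stationary policy that chooses pairs in proportion to $y_e$. The remaining results of this section are proved in Appendix C.

**Lemma 3.**

*(i) Let $y$ have strength $\lambda$, and let $\phi\ge0$ be prices on pairs. The expected price paid by the walk of $y$ to go from $s$ to $t$ is at most $2\phi(y)/\lambda$ times the total length of the tree path.*

*(ii) In a valid chart, given a flow $y$ and a number $I\ge I(y)$, the learner can play each pair $e$ at least $\lfloor y_e\rfloor$ times with loss $O(\iota)(\mathrm{reg}(y)+S^5I)+\Pi\Gamma$.*

The environment can now serve as read-only storage for its own transition matrix.

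**Lemma 4.** *In a valid chart, fix $\theta\in[\sqrt\eta,1]$ and let $\omega_e=\gamma_e+\theta p_e$. A query at $e$ returns $\log\omega_e$ and all the numbers $d(s_e,t)P_e(t)/\omega_e$, to any prescribed accuracy $1/\Pi$. It uses $O(S)$ space and loss $\Pi(\Gamma/\theta+\theta/\eta)$. After a setup with loss of the same form, repeated queries return identical answers.*

The answer determines $a_e/\omega_e$, $\gamma_e/\omega_e$ and $\theta p_e/\omega_e$ to accuracy $1/\Pi$.

**Theorem 2.** *With $\tilde O(S)$ space and loss $\Pi(\Gamma+1/\eta)$, the learner can find a valid chart with $d(g,o)\le8\Lambda\eta B$ in which every circulation satisfies $\gamma(y)\le2\Lambda\,p(y)$.*

## 4 An Optimal Algorithm without a Q-Table: Audit-SSP

A chart is accurate only up to polynomial factors. We now remove them.

**A noisy linear program.** Let $\epsilon=\min\{B\sqrt{SA/K},1/\Pi\}$, where this $\Pi$ is chosen last and sufficiently large. Apply Theorem 2 with $\eta=\Pi\epsilon$, chosen so that its loss is at most $\Pi\Gamma+1/\epsilon$.

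Let $y^\star$ be the circulation formed by one restart followed by $\pi^\star$, stopped on leaving $\mathcal C$. By Lemma 2,
$$p(y^\star)\le v^\circ(o)+\eta B\le\Pi\epsilon .$$
Hence $\gamma(y^\star)\le\Pi\epsilon$. The probability of entering $\bot$ is at most $\gamma(y^\star)/(3\Gamma)$, so a choice $\Gamma=\Pi$ makes it at most $\epsilon/\bar B$. Then $\mathrm{reg}(y^\star)\le\epsilon$.

Let $\mathcal E$ be the set of the $m\le SA$ ordinary pairs at known states. From now on, queries use $\theta=\sqrt\eta$, so each has loss $\Pi/\sqrt\epsilon$. We write $\omega_e$ for the returned scale. We write $\alpha_e$ for the returned approximation of $a_e/\omega_e$, with $\ell_1$ error $\zeta=1/\Pi$ as small as needed below. Thus $\|\alpha_e\|_1\le2S$ on $\mathcal E$. For the restart, set $\omega_{e_0}=\epsilon$ and $\alpha_{e_0}=a_{e_0}/\epsilon$.

On the box $\|v\|\le\Xi:=2S+S^5$, define
$$f_e(v)=\mathrm{reg}_e/\omega_e+\alpha_e^\top(v-v^\circ).$$
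The gradient of $f_e$ is available by query, but its offset must be estimated from costs. For $e\in\mathcal E$ we have $-4S\Xi\le f_e\le\Pi/\sqrt\epsilon$.

Put $\mu_e=y_e^\star\omega_e$ for $e\in\mathcal E$. Since $y^\star$ is a circulation, there is a known $W=\Pi$ such that
$$\sum_e\mu_e\le W\epsilon,\qquad\sum_e\mu_ef_e(v)\le2\epsilon+v^\circ(o)-v(o).\tag{3}$$

A *constraint* on $e$ is an affine function $\hat f\ge f_e+1/W$ with gradient $\alpha_e$. It is stored as a pair and an offset. A *pool* $\mathcal H$ is a set of $\tilde O(S)$ constraints, and $\mathcal K(\mathcal H)$ is the part of the box where all of them are nonnegative. This set always contains a ball of radius $1/\Pi$ around $v^\circ$.

By duality, a pool also tells the learner how to travel.

**Lemma 5.** *Let $\mathcal B$ be a multiset of $\tilde O(S)$ pairs from $\mathcal E\cup\{e_0\}$, with $\sum_{e\in\mathcal B}f_e\le\Phi$ on $\mathcal K(\mathcal H)$. For any $T>0$, the learner can collect $\lceil T/\omega_e\rceil$ samples for each member of $\mathcal B$, using $\Pi$ queries and further loss $O(\iota)T(\Phi+1/W)+\Pi$.*

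*Proof.* Solve the dual of $\max_{\mathcal K(\mathcal H)}\sum_{\mathcal B}\alpha_e^\top v$ by Fact 1 (Appendix B). Constraints that hold on the whole box can be ignored. Every constraint has slack at least $1/W$ at $v^\circ$, so the multipliers $\xi\ge0$ can be taken with $\|\xi\|_1\le\Pi$. On the whole box,
$$\mathcal L:=\sum_{\mathcal B}f_e+\sum_i\xi_i\hat f_i\le\Phi+1/W .$$
Therefore $\mathcal L(v^\circ)+S^5\|\nabla\mathcal L\|_1\le\Phi+1/W$.

Let $y$ put mass $T/\omega_e$ on each member $e$ of $\mathcal B$, and mass $T\xi_i/\omega_e$ on the pair $e$ of constraint $i$. Then
$$\mathrm{reg}(y)\le T\mathcal L(v^\circ),\qquad I(y)\le T(\|\nabla\mathcal L\|_1+\zeta\Pi).$$
The second bound is computable. Add one unit of flow per member, which changes both quantities by at most $\Pi$, and apply Lemma 3(ii). ∎

**Filters.** Let $\epsilon_j=2^j\epsilon$ and $J=\lceil\log_2(4S\Xi W)\rceil$. A *filter at scale $j$* is a stored structure of size $\tilde O(S)$ that can generate at most $\iota$ streams. Each stream is a fresh i.i.d. sequence of *reports*, and a report is either blank or a constraint. We require two properties.

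**Property 1 (Coverage).** For each $e\in\mathcal E$, some stream's reports are constraints on $e$ with probability at least $1/(2m\iota)$. Reading $n\le\Pi$ reports takes $\tilde O(S)$ space, $\Pi$ queries and further loss $\tilde O((n+m)B^2/\epsilon_j)+\Pi$.

**Property 2 (Tolerance).** There are fixed numbers $\mathrm{tol}_j(e)$ such that every report on $e$ satisfies $\hat f\le f_e+\mathrm{tol}_j(e)$, and $\sum_e\mu_e\mathrm{tol}_j(e)\le C_0\epsilon_j$ for an absolute constant $C_0\ge1$.

Call $z$ *$j$-feasible* if $\sum_e\mu_ef_e(z)_-\le2C_0\iota\epsilon_j$. By (3), such a point satisfies
$$\sum_e\mu_ef_e(z)_++z(o)-v^\circ(o)\le(2C_0\iota+2)\epsilon_j.\tag{4}$$

**Lemma 6.** *Suppose filters at scales $j+1,\dots,J$ are available. Let $\mathcal H$ be a pool, let $\nu\ge1/\Pi$, and let $F$ be a concave $\Pi$-Lipschitz function whose values and supergradients take $\Pi$ queries. The learner can find a $j$-feasible $z\in\mathcal K(\mathcal H)$ and a pool $\mathcal H'\supseteq\mathcal H$ such that*
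$$F(z)\ge\max_{\mathcal K(\mathcal H')}F-\nu,\qquad|\mathcal H'\setminus\mathcal H|=O(S\iota^3).$$
*This takes $\tilde O(S)$ space, $\Pi$ queries and further loss $\tilde O(mB^2/\epsilon_j)+\Pi$.*

*Proof.* Fix a target $\vartheta$ and start with $\mathcal H'=\mathcal H$. Repeat the following for $2m\iota^22^{J-j}$ steps.

1. Estimate $\max_{\mathcal K(\mathcal H')}F$ to within $\nu/8$. If the estimate is below $\vartheta+\nu/4$, stop and declare failure.
2. Otherwise $\mathcal K(\mathcal H')\cap\{F\ge\vartheta\}$ contains a ball of radius $1/\Pi$. Compute an approximate centroid $v$ of this body by Fact 2.
3. For each scale $i\in(j,J]$, with probability $2^{i-J}$ read one report from each of its streams. Add to $\mathcal H'$ every report with $\hat f(v)<0$.

The ball in step 2 is obtained by mixing a maximizer with the ball around $v^\circ$. If no failure occurs, let $z$ be the average of the points $v$. Then $z\in\mathcal K(\mathcal H)$ and $F(z)\ge\vartheta$.

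A step that adds a constraint removes at least a quarter of the body's volume. Until failure, the volume lies between $\Pi^{-S}$ and $\Pi^S$. So there are $O(S\iota)$ such steps, each adding at most $\iota^2$ constraints.

Call a step *$(e,i)$-bad* if $f_e(v)<-\mathrm{tol}_i(e)$. Unread reports are independent of $v$. A bad step therefore adds a scale-$i$ constraint on $e$ with probability at least $2^{i-J}/(2m\iota)$, and after that no step is $(e,i)$-bad. Hence at most a fraction $2^{j-i}$ of the steps are $(e,i)$-bad. With $\mathrm{tol}_{J+1}=4S\Xi$, convexity gives
$$f_e(z)_-\le\mathrm{tol}_{j+1}(e)+\sum_{i=j+1}^J2^{j-i}\,\mathrm{tol}_{i+1}(e).$$
By Property 2 and the choice of $J$, each term has $\mu$-weighted sum at most $2C_0\epsilon_j$. So $z$ is $j$-feasible.

We read $\tilde O(m2^{i-j})$ reports at scale $i$, and $2^{i-j}/\epsilon_i=1/\epsilon_j$. Property 1 gives the loss bound.

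Finally, very low targets cannot fail and very high targets must fail. Binary search finds a successful target and a failed target within $\nu/2$ of each other. Return the point of the former and the pool of the latter. ∎

Coarser filters let us optimize, and optimization lets us build the next filter. The construction is in Appendix D.

**Theorem 3.** *Given filters at scales $j+1,\dots,J$, a filter at scale $j$ can be built with $\tilde O(S)$ space, $\Pi$ queries and further loss $\tilde O(mB^2/\epsilon_j)+\Pi$.*

**Algorithm 1 (Audit-SSP).**

1. Build the chart.
2. Build filters at scales $J,J-1,\dots,1$.
3. Apply Lemma 6 with $j=0$, the empty pool, $F(v)=v(o)/\epsilon$ and $\nu=1$, obtaining $\mathcal H'$.
4. Apply Lemma 5 with the pool $\mathcal H'$, $\mathcal B=\{e_0\}$ and $T=K\epsilon$.

**Theorem 4.** *With quit cost $\bar B$, Audit-SSP uses $\tilde O(S)$ space and has $R_K\le\tilde O(B\sqrt{SAK})+\Pi$ with probability at least $1-\delta$.*

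*Proof.* By (4) and Lemma 6, $f_{e_0}\le O(\iota)$ on $\mathcal K(\mathcal H')$. So step 4 completes $K$ episodes with loss $\tilde O(K\epsilon)+\Pi$. All queries after step 1 together have loss $\Pi/\sqrt\epsilon\le1/\epsilon+\Pi^2$. The remaining loss is $\tilde O(SAB^2/\epsilon)+\Pi$. Substitute $\epsilon$ and apply (1). ∎

Theorem 4 applies directly whenever some known procedure ends an episode at bounded cost. Finite-horizon problems are one example.

## 5 Removing the Quit Action

**Lemma 7.** *With quit cost $2B$, there is an algorithm that reaches the goal by an ordinary action after paying at most $\Pi$ in total, quits included. On an instance with $n\le S$ states it uses $\tilde O(n)$ space.*

*Proof.* Apply Theorem 2 with $\Gamma=4\Lambda B$ and a small $\eta=1/\Pi$, then follow the walk of $y^c$. By Lemma 3(i), an episode of this walk has expected loss at most $B/2$. A quit has loss at least $B$, so each such episode succeeds with probability at least $1/2$.

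The total loss until the first success is thus at most $\Pi$ (Fact 3). Every earlier episode ends in a quit, so there are at most $\Pi$ episodes. Now apply (1). ∎

**Theorem 5.** *In any SSP instance, the learner can reach the goal from any state with $\tilde O(S)$ space and cost $(SAB\iota)^{O(\log\log4S)}$, with high probability.*

*Proof.* Let $n_0=1$ and $n_{i+1}=\lceil\sqrt{Sn_i}\rceil$ until $n_i\ge S/2$, and let the final term be $S$. There are $O(\log\log4S)$ terms, and $n_{i+1}^2/n_i\le4S$.

We define procedures $\mathrm{Visit}_i$ that reach the goal or visit $n_i$ distinct states. The last one necessarily reaches the goal. $\mathrm{Visit}_0$ does nothing.

$\mathrm{Visit}_{i+1}$ records the set $Y$ of states it has seen. While $|Y|<n_{i+1}$, it leaves $Y$ as follows.

1. Draw $\lceil2\iota n_{i+1}/n_i\rceil$ uniformly random *roots* from $Y$.
2. Give each root its own copy of the algorithm of Lemma 7. Its instance has state set $Y$, starts at that root, and treats everything outside $Y$ as the goal. Optimal costs in this instance are at most $B$.
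3. Run a fresh copy of $\mathrm{Visit}_i$ until it meets a root. Let that root's algorithm play its next episode. When it asks to quit, suspend it and repeat this step.

As soon as the agent leaves $Y$, discard the roots and their algorithms, and update $Y$.

For a fixed starting state, a run of $\mathrm{Visit}_i$ is independent of the roots. If it stays in $Y$, it misses all of them with probability at most $e^{-2\iota}$. By Markov's inequality and a union bound, the roots are with high probability such that the miss probability is at most $e^{-\iota}$ from every starting state.

Each root's algorithm sees a genuine instance with quits. By Lemma 7, it pays at most $\Pi$ and quits at most $\Pi$ times before the agent leaves $Y$. The costs of the procedures therefore satisfy $C_{i+1}\le\Pi(1+C_i)$. The space at each level is $\tilde O(n_{i+1}^2/n_i)=\tilde O(S)$. ∎

*Proof of Theorem 1.* Let $\bar B\ge2B$ be the cost bound of Theorem 5. Run Audit-SSP, and implement each quit by that procedure. The true cost is at most the cost in the instance with quits. Since $\log\bar B$ is polylogarithmic in the original parameters, Theorem 4 gives the result. ∎

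## A A Summary of Existing Bounds

All rows have leading term $\tilde O(B_\star\sqrt{SAK})$ when $B_\star$ is known.

| Algorithm | Space | Additive term |
|---|---|---|
| EB-SSP (Tarbouriech et al., 2021) | $O(S^2A)$ | $\tilde O(B_\star S^2A)$ |
| SVI-SSP (Chen et al., 2021) | $O(S^2A)$ | $\tilde O(B_\star S^2A)$ |
| LCB-Advantage-SSP (Chen et al., 2021) | $O(SA)$ | $\tilde O(B_\star^5S^2A/c_{\min}^4)$ |
| Theorem 1 | $\tilde O(S)$ | $(SAB_\star\iota)^{O(\log\log4S)}$ |
| Theorem 4 (quit cost $\bar B$) | $\tilde O(S)$ | $(SA\bar B\iota)^{O(1)}$ |

## B Preliminaries for the Appendix

**Fact 1.** Suppose $\Pi$ vectors of dimension $O(S)$, with entries bounded by $\Pi$, can be reread at will. The following tasks take $\Pi$ reads and $\tilde O(S)$ space, to accuracy $1/\Pi$.

- (a) Solving a bilinear game between a distribution on the vectors and a point in a box of radius $\Pi$, with a distribution of support $O(S)$.
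- (b) Maximizing a concave $\Pi$-Lipschitz function over such a box, under linear constraints that some point satisfies with slack $1/\Pi$.
- (c) Solving a positive definite system with eigenvalues in $[1/\Pi,\Pi]$, whose matrix is a sum of outer products of the vectors.

Parts (b) and (c) are gradient methods, with an exact penalty in (b). For (a), run online gradient ascent in the box against best responses found by scanning, and average the responses. When the support is too large, Carathéodory's theorem says that some vector can be removed without changing the average. Find it by trying each removal and refitting the weights by least squares over the simplex.

**Fact 2.** Let a convex body of dimension at most $S$ have diameter at most $\Pi$ and contain a known ball of radius $1/\Pi$. With $\Pi$ membership tests and $O(S)$ space, one can find with high probability a point of the body such that every halfspace containing it contains at least a quarter of the volume.

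Hit-and-run mixes in polynomial time on such a body (Lovász and Vempala, 2006). An average of $\Pi$ samples is within distance $0.1$ of the centroid in isotropic position. A halfspace containing that average has relative volume at least $1/e-0.1$ (Bertsimas and Vempala, 2004). In Lemma 6, the starting ball is found by maximizing the smallest slack.

**Fact 3.** Suppose that each step of a procedure has loss in $[0,b]$, and that the conditional expected remaining loss is always at most $b$. Then the total loss is $O(b\iota)$ with high probability. To see this, apply Markov's inequality to successive stretches of loss $2b$.

## C Omitted Details for Section 3

**Proof of Lemma 3.** Applying Lemma 1 to the indicator of a closed set shows that the walk is defined at every node and irreducible.

(i) Let $h$ be the expected price of reaching $t$. For $s\ne t$ we have $G_s(h)=-\sum_{e:s_e=s}y_e\phi_e$, and $G_t(h)\ge0$. Lemma 1 gives $\|h\|\le2\phi(y)/\lambda$.

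(ii) Follow the walk of $y'=y+\lambda y^c$ with $\lambda=4I+S\Gamma$. This flow has strength $\lambda$. Fix $e$ with $y_e\ge1$, and let $h$ be the expected loss up to and including the next play of $e$. Then
$$G_s(h)=-\sum_{e':s_{e'}=s}y'_{e'}\mathrm{reg}_{e'}+\mathbf 1\{s=s_e\}\,y'_eP_eh .$$
Lemma 1 gives $\|h\|\le2\,\mathrm{reg}(y')/\lambda$. Summing over $s$ gives
$$y'_eP_eh\le\mathrm{reg}(y')+I(y')\|h\|\le2\,\mathrm{reg}(y').$$
From any state, $\lfloor y_e\rfloor$ plays of $e$ therefore take expected loss at most $y_eP_eh+S\Gamma\|h\|\le4\,\mathrm{reg}(y')$. Apply Fact 3, a union bound over $e$, and (C2). ∎

**Proof of Lemma 4.** Quits and the restart are known exactly. For an ordinary pair, repeatedly walk to $s_e$ using $y^c$ and play $e$. The first trip has expected loss at most $\Pi\Gamma$. By Lemmas 2 and 3(i), each repetition has expected loss at most $\mathrm{reg}_e+\Pi\gamma_e\le\Pi\omega_e/\theta$.

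A play with cost $c$ and next state $t$ gives the observation
$$X=d(s_e,t)+\theta\big((1+\eta)c+U(t)-U(s_e)\big).$$
It has mean $\omega_e$ and satisfies $|X|\le4\Gamma$. By Lemma 2,
$$\mathbb E|U(t)-U(s_e)|\le2S^2\gamma_e/\eta,\qquad c_e\le x_e(U)+2S^2\gamma_e/\eta .$$
Hence $\mathbb EX^2\le\Pi(\Gamma+\theta^2/\eta)\omega_e$. The same bound holds for each variable $d(s_e,t')\mathbf 1\{t=t'\}$.

Double the number $N$ of samples until their sum exceeds a threshold $\Pi(\Gamma+\theta^2/\eta)$. By Bernstein's inequality, $N\omega_e$ is then within a constant factor of the threshold, and all requested quantities have error at most a prescribed $\zeta'=1/\Pi$. Fact 3 gives the loss bound.

To make answers repeatable, let $n=O(S^2A)$ be the total number of quantities over all pairs. Consider a grid of spacing $100n\zeta'$ and its $10n$ shifts by multiples of $10\zeta'$. Some shift has no grid point within $4\zeta'$ of any true value. Test the shifts one at a time, and accept the first for which all estimates are at least $3\zeta'$ from the grid. Every later estimate falls in the same cell as its true value, and we return the center of that cell. ∎

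**Proof of Theorem 2.** Start with $\mathcal C=\{o\}$, $U=0$, and the edge $(g,o)$ of length $\Gamma$. The flow with mass $1/\Gamma$ on the restart and on the quit at $o$ witnesses both (C1) and (C2).

In each round, use queries with $\theta=1$ and Fact 1(a) to solve
$$\min_{y\ge0,\ \omega(y)=1}\ \max_{\|u\|\le2S}\ \sum_ey_e\big(p_e-2\gamma_e/\Lambda+a_e^\top u\big)$$
to accuracy $1/(10\Lambda)$. Comparing the value with $-1/(2\Lambda)$ yields one of the following:

- **(a)** a vector $u$ with $2p_e+a_e^\top u\ge\gamma_e/\Lambda$ for all pairs $e$;
- **(b)** a flow $y$ of support $O(S)$ with $p(y)+2S\,I(y)\le2\gamma(y)/\Lambda$ and $\gamma(y)\ge1/2$.

*Case (a).* Summing the inequality over a circulation gives $\gamma(y)\le2\Lambda p(y)$. If $d(g,o)\le8\Lambda\eta B$, stop.

Otherwise replace $U$ by $(U+u/2)_+/(1+\eta)$. This is a subsolution: at known states $x_e(U+u/2)\ge-\eta c_e$, and at unknown states the new function vanishes. The inequality for $e_0$ gives $u(o)\ge d(g,o)/\Lambda$, so $U(o)$ rises by at least $d(g,o)/(8\Lambda)$.

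A circulation has $p(y)=(1+\eta)\sum_{e\ne e_0}y_ec_e-U(o)y_{e_0}$, so (C1) is preserved. Condition (C2) does not involve $U$.

*Case (b).* Find $(s,t)$ with $y(s,t)\,d(s,t)\ge\gamma(y)/(2S^2)$.

The imbalance of $y$ can be cancelled by moving mass $|\sum_ey_ea_{e,k}|/\Delta_k$ across each tree edge $k$. Apply Lemma 3(i) to the sum of the circulations in (C1). It shows that these moves can be realized by flows of total $\varrho$-price at most $2S\,I(y)$. So some circulation $y'\ge y$ has $\varrho(y')\le3\gamma(y)/\Lambda$. After rescaling, it has $\varrho\le1$ and flow at least $4/d(s,t)$ on $(s,t)$.

Insert the edge $(s,t)$ with length $d(s,t)/4$.

- If $t$ was already in the tree, delete the longest edge on the old path from $s$ to $t$. No value of $d$ increases.
- If $t$ was unknown, add it to $\mathcal C$, and extend every circulation by quitting at $t$. Per unit of flow, a charge of $3\Gamma/\Lambda$ is replaced by at most $2\Gamma/\Lambda+2\bar B$.

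In both situations (C1) holds for the new tree.

To restore (C2), consider the sum of the circulations for the new tree's edges, in the old chart. It satisfies
$$\varrho(y)\le S,\qquad\omega(y)\le\Lambda S,\qquad I(y)=0,\qquad\Delta_ky(s_k,t_k)\ge1\ \text{ for all }k .$$
Using the old chart's queries and Fact 1(a), find a flow of support $O(S)$ that satisfies these conditions up to $1/\Pi$. If $t$ is new, put its measured inflow on its quit. The error in that inflow is at most $1/(\Pi\Gamma)$.

A function with slopes at most $1$ on the new tree has slopes at most $S$ on the old tree, and range at most $S\Gamma$. So the new imbalance is also $1/\Pi$. Twice this flow has strength $1$ and $\varrho=O(S)$. By Lemma 2 it satisfies (C2).

*Number of rounds.* Condition (C1) forces $\Delta_k\ge\eta c_{\min}$. A round of type (b) adds a state or divides the product of the lengths by $4$, so there are $O(S\iota)$ of them.

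By Lemma 2, $V^\star(o)-U(o)\le2S^2d(g,o)$. A non-final round of type (a) reduces this gap by at least a $1/(16S^2\Lambda)$ fraction, and by at least $\eta B$. So there are $O(S^4\iota)$ of them. Each round makes $\Pi$ queries. ∎

## D Omitted Details for Section 4

We prove Theorem 3. Fix $j$, and let $\kappa=\epsilon_j/B^2$. By the choice of $\epsilon$, we have $\kappa\le1/\bar B$.

### D.1 Measurements

For $e\in\mathcal E$ with cost $c$ and next state $s'$, define
$$Y=c+\bar B\mathbf 1\{s'\in\bot\}+U(s')-U(s_e),\qquad\sigma_e=\kappa\,\mathbb EY^2/\omega_e .$$
Since $U$ is a subsolution,
$$\mathbb E(U(s')-U(s_e))^2\le P_eU^2-U(s_e)^2+2Bc_e .$$
Summing over $y^\star$ telescopes. Exits contribute $O(\bar B\epsilon)=O(B^2)$. Thus $\sum_ey^\star_e\mathbb EY^2=O(B^2)$, that is,
$$\sum_e\mu_e\sigma_e=O(\epsilon_j).\tag{5}$$

A *measurement at precision* $t\ge1/W$ takes $\lceil C\iota/(\kappa t\omega_e)\rceil$ fresh samples, for a large constant $C$. With bars denoting sample means, it returns
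$$\hat\sigma=\kappa\overline{Y^2}/\omega_e,\qquad\hat f(v)=\overline Y/\omega_e+\hat\sigma+3t+\alpha_e^\top v .$$
Bernstein's inequality and (2) give
$$|\hat\sigma-\sigma_e|\le(\sigma_e+t)/2,\qquad t\le\hat f-f_e\le2\sigma_e+5t.\tag{6}$$
In the analysis, we condition each measurement separately on (6). This preserves independence and changes the process only with negligible probability.

### D.2 Audits

Let $t_0=\Pi/\sqrt\epsilon$ exceed $4S^2\Xi$, $2^J/W$, and every $|f_e|$ on the box. Set $t_q=(1-\frac1{4\iota})^qt_0$. Let $Q\le4\iota^2$ be the last index with $t_Q\ge2^j/W$. For a small constant $c'$ and a large constant $C'$, put
$$\beta=c'/\iota,\qquad\rho=C'\iota^3,\qquad D_q=\rho t_q/\beta .$$

Level $q$ of the filter stores a pool $\mathcal H_q$ and a matrix $M_q=\sum_bbb^\top$. For $q<Q$ it also stores a $j$-feasible point $z_q\in\mathcal K_q:=\mathcal K(\mathcal H_q)$. The pools increase with $q$, and we set $\mathcal K_{-1}=\mathcal K_0$.

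There are $\tilde O(S)$ vectors $b$. Each is a multiple of a coordinate vector or of some $\alpha_e$, so it is stored as an index and a coefficient. The eigenvalues of $M_q$ will lie in $[1/\Pi,\Pi]$. By Fact 1(c), we can compute a deterministic weight $w_q(e)$ that lies between $\max\{1,\|\alpha_e\|_{M_q^{-1}}\}$ and twice this value.

An *audit* draws $e$ uniformly from $\mathcal E$, and reaches level $0$ holding the constraint $2t_0+\alpha_e^\top v$. At level $q$ it proceeds as follows.

1. If $w_q(e)>128m$, it is *dropped*.
2. Otherwise it replaces its constraint by a measurement at precision $t_q$.
3. It *finishes* if $q=Q$, or $\hat\sigma\ge t_q$, or $\hat f(z_q)\ge\rho t_q$. If not, it reaches level $q+1$.

Distinct audits use distinct samples, so they are i.i.d. however they are scheduled. By (6), an audit that reaches level $q$ holds a constraint with $\hat f-f_e=O(t_q)$.

Write $\mathbb E_q[Z]=\mathbb E[Z\mathbf 1\{\text{the audit reaches level }q\}]$. Write $\mathbb E'_q$ when audits dropped at level $q$ are also excluded. Define
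$$N_q(u)=\sum_b\|b\|_{M_q^{-1}}|b^\top u|,\qquad\psi(x)=\begin{cases}x&x\le1/W,\\x(Wx)^{-1/\iota}&x>1/W.\end{cases}$$
The function $\psi$ is concave, increasing and $1$-Lipschitz. On $[0,t_0]$ it satisfies
$$\psi(x)\ge x/2,\qquad\psi(x/2)\ge2^{1/\iota}\psi(x)/2-2/W.\tag{7}$$

We maintain three invariants.

- **(I1)** $\mathbb E_q\psi(|f_e(v)|)\le D_q$ for all $v\in\mathcal K_q$.
- **(I2)** $\mathbb E_q[\alpha_e\alpha_e^\top/w_q(e)]\preceq16M_q$.
- **(I3)** $N_q(v-v^\circ)\le20D_q$ for all $v\in\mathcal K_{q-1}$.

To initialize, apply Lemma 6 with the empty pool, $F=v(o)/\epsilon$ and $\nu=1$, obtaining $z$. Put $\underline v=z(o)-(2C_0\iota+3)\epsilon_j$. By (4) and the near-optimality of $z$,
$$v^\circ(o)-O(\iota\epsilon_j)\le\underline v\le v^\circ(o)-\epsilon .$$
Let $\mathcal H_0$ consist of the constraint $(v(o)-\underline v)/\epsilon$ on $e_0$, and let $M_0$ be $4S^2$ times the identity. The invariants hold at $q=0$.

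Taking the trace in (I2) gives $\mathbb E_qw_q\le66S$. Restricting (I2) to one pair shows that if $w_q(e)>128m$, then an audit of $e$ reaches level $q$ with probability at most $1/2$. Apply this at the first such level. Once all levels are built, an audit of any given pair finishes with probability at least $1/2$.

**Lemma 8.** *Assume the invariants up to level $q$. Give i.i.d. audits $e_i$ i.i.d. weights $\lambda_i\ge0$, each depending only on its audit and a private coin. Suppose that $\lambda_iw_q(e_i)\le\tau\le1$, and that $\sum_i\mathbb E[\lambda_iZ(e_i)]\le\mathbb E_qZ(e)$ for all functions $Z\ge0$.*

*Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. With high probability, uniformly over $v\in\mathcal K_q$, the sum $\sum_i\lambda_i\phi(f_{e_i}(v))$ is within $O(\sqrt{\tau\iota}+\tau\iota)D_q$ of its mean. The same holds for $\sum_i\lambda_i|\alpha_{e_i}^\top(v-v^\circ)|$.*

*Proof.* Let $b^*=M_q^{-1}b/\|b\|_{M_q^{-1}}$, so that $\|b^*\|_{M_q}=1$. Expanding $r^\top u=r^\top M_q^{-1}M_qu$ gives
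$$|r^\top u|\le N_q(u)\max_b|r^\top b^*|.\tag{8}$$
In particular, $|\alpha_e^\top u|\le w_q(e)N_q(u)$.

An audit that reaches level $q\ge1$ has $f_e(z_{q-1})<\beta D_{q-1}$. By (I3), it has $0\le f_e(v^\circ)\le21w_q(e)D_q$. This bound is trivial for $q=0$. Also $\mathbb E_qf_e(v^\circ)\le2D_q$ by (I1) and (7). Bernstein's inequality therefore proves the claim at $v=v^\circ$.

For the increments from $v^\circ$ to $v$, symmetrize the exponential moment and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). This says that, for convex increasing moments and up to a factor of $2$, composing the coordinates of a Rademacher process with $1$-Lipschitz maps that fix $0$ does not increase its supremum. It remains to bound
$$\sup_{v\in\mathcal K_q}\Big|\sum_i\pm\lambda_i\alpha_{e_i}^\top(v-v^\circ)\Big|\le20D_q\max_b\Big|\sum_i\pm\lambda_i\alpha_{e_i}^\top b^*\Big|,$$
where the signs are random and we used (8) and (I3). In each sum on the right, the terms are at most $\tau$, and by (I2) the total variance is at most $16\tau$. Bernstein's moment bound and a union bound over $b$ finish the proof. ∎

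### D.3 Running audits in small space

The *class* of an audit at level $q$ is $\lceil\log_2\max_{q'\le q}w_{q'}(e)\rceil$. Measurements occur in at most $\iota$ classes.

To process a block of $2^\ell$ audits, first process its two halves if $\ell>0$. Then, for $q=0,1,\dots$, measure together all audits of the block that wait at level $q$ with class $\ell$. Audits that need a higher class remain waiting.

An audit left waiting has $w_q>2^\ell$ at its current level $q$. Since $\mathbb E_qw_q\le66S$, only $\tilde O(S)$ audits are left in any block. The recursion therefore uses $\tilde O(S)$ space.

For the batch measured at level $q$, apply Lemma 8 with $\lambda_i=2^{-\ell}\mathbf 1\{i\in\text{batch}\}$ and $\tau=1$. Together with (I1), this gives $\sum_{\text{batch}}f_e\le O(\iota2^\ell D_q)$ on $\mathcal K_q$. By Lemma 5 with $T=C\iota/(\kappa t_q)$, the batch is measured at loss $\tilde O(2^\ell/\kappa)+\Pi$, because $D_q/t_q=\tilde O(1)$. Summing over levels and sub-blocks, a block of size $2^\ell$ has loss $\tilde O(2^\ell/\kappa)+\Pi$.

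This argument uses the invariants only up to the level being measured. It therefore also applies while the filter is under construction.

### D.4 Building the next level

**Sampling.** Let $\tau$ be a small constant times $\beta^2/\iota$, with $1/\tau$ an integer. Run $128m/\tau$ audits through the levels below $q$. Retain each audit that reaches level $q$ and is not dropped with probability $w_q/(128m)$, and give it weight $\lambda_i=\tau/w_q(e_i)$.

This retains $\tilde O(S)$ audits, and their weighted sums are unbiased for $\mathbb E'_q$. Also $\sum_i\lambda_i\le2$ by Bernstein's inequality. The errors in Lemma 8 are at most $\beta D_q$.

**The matrix.** Let
$$\hat\Sigma=\sum_i\lambda_i\frac{\alpha_{e_i}\alpha_{e_i}^\top}{w_q(e_i)},\qquad\Sigma=\mathbb E'_q\frac{\alpha_e\alpha_e^\top}{w_q(e)},\qquad M_{q+1}=\tfrac12\big(M_q+\hat\Sigma+\chi\,\mathrm{Id}\big),$$
where $\chi=(2S\Xi W)^{-2}$. By induction, $M_q\succeq\chi\,\mathrm{Id}/2$ and $M_q\preceq\Pi\,\mathrm{Id}$.

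After normalization by $M_q$, each term of $\hat\Sigma$ has norm at most $\tau$. The matrix Bernstein inequality and (I2) give $-M_q\preceq\hat\Sigma-\Sigma\preceq M_q$. It follows that
$$M_q/2\preceq M_{q+1}\preceq10M_q,\qquad\Sigma\preceq2M_{q+1}.$$
Hence $w_{q+1}\ge w_q/(2\sqrt{10})$. The left side of (I2) at level $q+1$ is then at most $2\sqrt{10}\,\Sigma\preceq16M_{q+1}$.

For (I3), let $v\in\mathcal K_q$ and $u=v-v^\circ$. By (I1) and (7), $\mathbb E'_q|\alpha_e^\top u|\le4D_q$. Using $M_{q+1}\succeq M_q/2$ and Lemma 8,
$$N_{q+1}(u)\le\frac{N_q(u)+\sum_i\lambda_i|\alpha_{e_i}^\top u|+\sqrt\chi\|u\|_1}{\sqrt2}\le\frac{26D_q}{\sqrt2}\le20D_{q+1}.$$

**The pool.** Add the constraints $\hat f_i$ held by the retained audits to $\mathcal H_q$. Apply Lemma 6 to this pool, with $F=\sum_i\lambda_i\psi(\hat f_i)$ and $\nu=\beta D_q$. Let its outputs be $z=z_q$ and $\mathcal H_{q+1}$.

We verify (I1). Write $D=D_q$, and fix $v\in\mathcal K_{q+1}$. Both $v$ and $z$ satisfy the retained constraints. By Lemma 8, at each of these two points,
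$$\mathbb E'_q(f_e)_-=O(\beta D),\qquad F=\mathbb E'_q\psi(|f_e|)\pm O(\beta D).$$

Let $\mathsf c$ indicate that an audit goes on to level $q+1$, and put $y=\mathbb E'_q[\mathsf c\,\psi(|f_e(v)|)]$. We must show that $y\le D_{q+1}$. We have $F(z)\ge F(v)-\beta D$, and continuing audits have $f_e(z)<\beta D$. Therefore
$$\mathbb E'_q[(1-\mathsf c)\,\psi(|f_e(z)|)]\ge y-O(\beta D).$$

The midpoint of $v$ and $z$ lies in $\mathcal K_q$, so (I1) applies to it. At the midpoint, bound $f_e$ below by $|f_e(v)|/2$ for continuing audits and by $|f_e(z)|/2$ for the others. The negative parts contribute an error of $O(\beta D)$. By (7),
$$D\ge\frac{2^{1/\iota}}2(y+y)-O(\beta D).$$
Thus $y\le(1-\frac1{2\iota}+O(\beta))D\le D_{q+1}$ when $c'$ is small.

### D.5 Proof of Theorem 3

The construction uses $O(\iota^2)$ samples of $\tilde O(m)$ audits and $O(\iota^2)$ calls to Lemma 6. This gives the stated space, query and loss bounds.

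Define one stream for each class $\ell$. Its report is the final constraint of a fresh audit if that audit finishes in class $\ell$, and is blank otherwise. These reports are i.i.d.

To generate them, process blocks of $2^\ell$ audits, and store the $\tilde O(S)$ nonblank reports of each block together with their positions. An audit of any given pair finishes with probability at least $1/2$, in one of at most $\iota$ classes. Together with Section D.3, this proves Property 1.

Suppose an audit finishes at level $q$. By (6), one of the following holds:
$$t_q\le2^{j+1}/W,\qquad t_q\le3\sigma_e,\qquad t_q\le2\big(f_e(z_q)_++2\sigma_e\big)/\rho .$$
By (6) again, we may take
$$\mathrm{tol}_j(e)=O(1)\Big(\frac{2^j}W+\sigma_e+\frac1\rho\sum_{q<Q}f_e(z_q)_+\Big).$$
By (3) and (5), the first two terms have $\mu$-weighted sum $O(\epsilon_j)$, with an absolute constant. This determines $C_0$.

Each $z_q$ is $j$-feasible and satisfies $z_q(o)\ge\underline v$. By (4), the third term has weighted sum $O(C_0\iota^3\epsilon_j/\rho)$, which is at most $\epsilon_j$ once $C'$ is large. This proves Property 2. ∎
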